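# An Inverse-Square Step-Size Limit for Gradient Tracking over Fixed Undirected Networks with Nearly Linear Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants, how large the step size $\alpha$ of continuous-time gradient tracking can be when messages pass through a slightly nonlinear link. The network is fixed, connected and undirected, with the same weights for both transmitted variables and with nonzero Laplacian eigenvalues $\lambda_2\le\dots\le\lambda_n$. The local costs have positive-definite Hessians bounded by $\gamma$. The link map is odd, with slopes in $[1-\epsilon,1+\epsilon]$.

The step-size bound of Doostmohammadian, Aghasi and Zarrabi tends to $\lambda_2/\gamma$ as $\epsilon\to0$. For $\epsilon$ below an absolute constant, we prove global convergence up to $\alpha=c_0\lambda_2/(\gamma\epsilon^2)$, where $c_0$ is absolute. This order cannot be improved. On every network, for every link $z+\epsilon\beta(z)$ with a nonlinear piecewise $C^1$ profile $\beta$ and small enough $\epsilon$, each step size above $C_\beta\lambda_2/(\gamma\epsilon^2)$ produces a periodic orbit for some quadratic costs in dimension four.

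For $\mu$-strongly convex costs and small enough $\epsilon$, convergence returns above a step size of order $\epsilon^2\lambda_n/\mu$. All step sizes work if and only if $\epsilon$ is at most of order $(\mu/\gamma)^{1/4}$, with constants that depend only on $\beta$.

## 1 Introduction

**Background:** In gradient tracking (GT), each agent sends its neighbours an estimate of the optimizer and an estimate of the average gradient. Motivated by distributed support-vector machines, Doostmohammadian, Aghasi and Zarrabi [1] let both messages pass through an odd monotone map $g$ with $\kappa\le g(z)/z\le\mathcal K$. They give the admissible range

$$\alpha<\min\Big\{\frac{\kappa\lambda_2}{\gamma},\frac{\lambda_2}{\mathcal K\gamma}\Big\}.\tag{1}$$

With ideal links, a fixed undirected network and smooth strongly convex costs, the continuous-time dynamics converge for every $\alpha$ [2, Theorem 3.1]. On such networks any limit on $\alpha$ must therefore come from the nonlinearity. Yet (1) stays bounded as the nonlinearity disappears. We ask whether a limit really exists for nearly linear links, and how far (1) can be raised.

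Large steps are useful. With ideal links and identical quadratic costs of curvatures $\mu\ll\gamma$, the slow modes solve $s+\alpha\mu=0$ and $(s+\lambda_2)^2+\alpha\gamma s=0$. Their decay rates balance near $\alpha=\lambda_2/\sqrt{\mu\gamma}$, which exceeds (1) by the factor $\sqrt{\gamma/\mu}$.

**Literature Review:** Later work on this model also uses small steps. The range $\alpha<\lambda_2/(\mathcal K\gamma)$ is stated in [3], and non-convex costs and momentum are considered in [4,5]. These papers, like [1], address switching networks and sector-bounded links, which is a broader setting than ours. For ideal links, exact rates of discrete-time GT are derived in [6] by decomposing along network eigenvectors. Input-to-state stability under additive errors is proved in [2]. We know of no earlier step-size guarantee for this model that grows without bound at an explicit rate as the link becomes linear, and of no matching obstruction.

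Our convergence proof uses the multipliers of O'Shea, Zames and Falb [7,8]. Their use in optimization, including under relative errors, is developed in [9,10]. Our construction makes harmonic balance rigorous by a fixed-point argument, an idea that goes back to [11,12].

**Contributions:** For a fixed undirected network with common weights and link slopes in $[1-\epsilon,1+\epsilon]$, we compare $\epsilon^2$ with

$$\frac{\alpha\mu}{\lambda}+\frac{\lambda}{\alpha\gamma}.\tag{2}$$

- Theorem 1 proves convergence when $\epsilon^2$ is small compared with $1$ and with (2) for all $\lambda\in[\lambda_2,\lambda_n]$, where $\alpha\mu$ is capped at $\lambda_2$. Its constant is independent of the network, the dimension and the condition number. This uniformity comes from a multiplier of fractional order $2/3$.
- Theorem 2 constructs a periodic orbit when $\epsilon$ is small but $\epsilon^2$ exceeds an explicit multiple of (2) at some Laplacian eigenvalue. It applies to every network and every nonlinear piecewise $C^1$ profile.

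For small $\epsilon$ and no restriction on the condition number, the bound (1) can thus be raised by a factor of order $\epsilon^{-2}$ in this setting, and no further.

**Paper organization:** Section 2 collects preliminaries. Sections 3 and 4 state the problem and the dynamics. Section 5 proves convergence, Section 6 constructs the periodic orbits, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|$ for the $L^2$ norm of a signal, and $H^k$ for the Sobolev spaces. A bar denotes complex conjugation. The Fourier transform is unitary, the frequency is $\nu$, and $s=\mathrm i\nu$. A signal and its transform share the same letter. Scalar functions act entrywise on vectors.

### 2.2 Background on Algebraic Graph Theory

For symmetric weights $w_{ij}\ge0$, the Laplacian is given by $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. Thus $x^\top Lx=\sum_{i<j}w_{ij}|x_i-x_j|^2$, and we put $\|x\|_L^2=\int x^\top Lx\,dt$. On a connected graph the eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The orthogonal projection onto the range of $L$ is $\Pi$, and $x_{\rm av}=(I-\Pi)x$ is the consensus part of $x$.

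### 2.3 Auxiliary Results

The first lemma is a special case of the inequalities of [7,8].

**Lemma 1.** *Let $\Phi\in C^2$ satisfy $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $0\preceq\mu_0I\preceq\nabla^2\Phi\preceq\Gamma I$. Let $x\in H^1(\mathbb R)$ and $d=\nabla\Phi(x)$. Then*

$$\int\frac{\nu^2}{\nu^2+\varrho}\Big(\operatorname{Re}\bar x^\top d-\frac{|d|^2}{\Gamma}\Big)d\nu\ge0\qquad(\varrho\ge0),\tag{3}$$

$$\int\operatorname{Re}\Big[\frac{\nu^2+\mu_0s/2}{\nu^2+\varrho}\,\bar x^\top(d-\mu_0x)\Big]d\nu\ge0\qquad(\varrho\ge\mu_0^2).\tag{4}$$

*Proof.* For $\varrho=0$ both follow from $x^\top d\ge|d|^2/\Gamma$. For $\varrho>0$ put $k(\tau)=\frac12\sqrt\varrho\,e^{-\sqrt\varrho|\tau|}$. Apply co-coercivity of $\nabla\Phi$ to $x(t)$ and $x(t-\tau)$, and integrate against $k(\tau)\,dt\,d\tau$. Plancherel's theorem gives (3).

Next, $\Psi(x)=\Phi(x)-\mu_0|x|^2/2$ is convex, so

$$\int\nabla\Psi(x(t))^\top\big(x(t)-x(t-\tau)\big)dt\ge\int\big(\Psi(x(t))-\Psi(x(t-\tau))\big)dt=0.$$

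Integrating against the nonnegative kernel $k(\tau)\big(1-\frac{\mu_0}{2\sqrt\varrho}\operatorname{sgn}\tau\big)$ gives (4). ∎

For an odd, Lipschitz, piecewise $C^1$ function $\beta$ and an amplitude $\rho>0$, define

$$J(\rho)=\frac1{2\pi}\int_0^{2\pi}\beta'(\rho\cos\phi)\cos2\phi\,d\phi.$$

**Lemma 2.** *If $\beta$ is not linear, then $J(\rho)\ne0$ for some $\rho$.*

*Proof.* Let $N(\rho)=\frac1{\pi\rho}\int_0^{2\pi}\beta(\rho\cos\phi)\cos\phi\,d\phi$ be the describing function. Differentiation and integration by parts give $\rho N'=2J$. If $J\equiv0$, then $N$ is constant and $\beta_0(z)=\beta(z)-Nz$ satisfies $\int_0^\rho z\beta_0(z)(\rho^2-z^2)^{-1/2}dz=0$ for all $\rho$. Multiply by $\rho(t^2-\rho^2)^{-1/2}$ and integrate over $0<\rho<t$, as in Abel's inversion. This gives $\int_0^tz\beta_0(z)\,dz=0$ for all $t$, so $\beta_0=0$. ∎

## 3 Problem Statement

A network of $n\ge2$ agents minimizes $\sum_if_i$ over $\mathbb R^m$, where agent $i$ knows only $f_i$.

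**Assumption 1.** Each $f_i$ is $C^2$ with positive-definite Hessian, and $\mu I\preceq\nabla^2f_i\preceq\gamma I$ for given $\mu\ge0$ and $\gamma>0$. The sum has a minimizer $x^\star$.

The case $\mu=0$ places no restriction on the condition number.

**Assumption 2.** The network is fixed, connected and undirected. Both transmitted variables use the same weights.

## 4 Gradient Tracking subject to Link Nonlinearity

### 4.1 The Linear Setup

With ideal links, the dynamics are

$$\dot x_i=-\sum_jw_{ij}(x_i-x_j)-\alpha y_i,\qquad\dot y_i=-\sum_jw_{ij}(y_i-y_j)+\frac d{dt}\nabla f_i(x_i).$$

We always require the initialization

$$\sum_iy_i(0)=\sum_i\nabla f_i(x_i(0)),\tag{5}$$

which holds, for example, when $y_i(0)=\nabla f_i(x_i(0))$.

In the analysis, $x$ denotes the stacked deviation of the states from $x^\star$. Put

$$\Phi(x)=\alpha\sum_i\big[f_i(x^\star+x_i)-f_i(x^\star)-\nabla f_i(x^\star)^\top x_i\big],\qquad d=\nabla\Phi(x),\qquad u=\alpha y.$$

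The dynamics become $\dot x=-Lx-u$ and $\dot u=-Lu+\dot d$, with $u_{\rm av}=d_{\rm av}$. We need the following version of the known stability result [2].

**Lemma 3.** *Under Assumptions 1–2, every solution of these linear-link dynamics has $x,u\in H^1(0,\infty)$.*

*Proof.* The vector $z=u-d-Lx$ lies in the range of $L$ and satisfies $\dot z=L^2x$. With $L^+$ the pseudoinverse,

$$\frac d{dt}\big(|x|^2+|L^+z|^2\big)=-4x^\top Lx-2x^\top d.$$

Hence $x$ is bounded and $x^\top d$ is integrable. On bounded sets $x^\top d$ dominates a positive multiple of $|x|^2$, so $x,d\in L^2$. Also, $u-d$ solves $\frac d{dt}(u-d)=-L(u-d)-Ld$ in the range of $L$, so $u\in L^2$. The dynamics then give $\dot x,\dot u\in L^2$. ∎

### 4.2 The Nonlinear Setup

The dynamics of [1] are

$$\begin{aligned}\dot x_i&=-\sum_jw_{ij}\big(g(x_i)-g(x_j)\big)-\alpha y_i,\\ \dot y_i&=-\sum_jw_{ij}\big(g(y_i)-g(y_j)\big)+\frac d{dt}\nabla f_i(x_i).\end{aligned}\tag{6}$$

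**Assumption 3.** The link is $g(z)=z+\epsilon\beta(z)$, where $0<\epsilon<1$ and the *profile* $\beta$ is odd and 1-Lipschitz.

Any odd link with slopes in $[\kappa,\mathcal K]$, $0<\kappa<\mathcal K$, has this form once the factor $(\mathcal K+\kappa)/2$ is moved into the weights. Then $\epsilon=(\mathcal K-\kappa)/(\mathcal K+\kappa)$.

**Remark 1.** Assumption 3 bounds slopes, whereas [1] bounds $g(z)/z$. Sector bounds alone do not give exact convergence. Take $m=1$, $f_i(z)=(z-x^\star)^2/2$, and $g$ constant on an interval around $x^\star$, as happens for a quantizer. Every state with $y=0$, mean $x^\star$ and all $x_i$ in that interval is then an equilibrium satisfying (5). Condition (5) is needed because $\sum_i(y_i-\nabla f_i(x_i))$ is conserved. It replaces the choice $y(0)=0$ of [1].

In the variables of Section 4.1, (6) reads

$$\dot x=-L(x+b)-u,\qquad\dot u=-L(u+c)+\dot d,\qquad u_{\rm av}=d_{\rm av},\tag{7}$$

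with link errors $b=\epsilon\Pi\beta(\mathbf 1\otimes x^\star+x)$ and $c=\epsilon\alpha\Pi\beta(u/\alpha)$. Almost everywhere, these satisfy

$$b^\top Lb\le\epsilon^2x^\top Lx,\qquad|b|\le\epsilon|\Pi x|,\qquad|\dot b|\le\epsilon|\dot x|,\qquad|c|\le\epsilon|u|.\tag{8}$$

The first two bounds follow by writing the quadratic forms as sums over pairs of agents. Solutions exist for all time, since the vector field in $(x,u-d)$ is globally Lipschitz.

Given the network, $g$, $\mu$ and $\gamma$, we call $\alpha$ **safe** if $x_i\to x^\star$ and $y_i\to0$ under (6) in every dimension, for all costs satisfying Assumption 1 and all initial states satisfying (5).

## 5 Convergence Analysis via a Fractional Multiplier

We first bound the response of (7) to arbitrary link errors. An extra input $a$ will account for the initial state.

**Lemma 4.** *Let $\Phi$ be as in Lemma 1, with $\mu_0\le\lambda_2$, and let $0<\eta\le1$. Suppose each nonzero eigenvalue $\ell$ of $L$ satisfies one of*

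$$\text{(H)}\quad\ell\ge1\ \text{ and }\ 1/\Gamma\ge\eta,\qquad\qquad\text{(L)}\quad\ell\le1\ \text{ and }\ \mu_0\ge\eta.$$

*Let $x,u,b\in H^1(\mathbb R)$, $c\in L^2(\mathbb R)$ and $a\in H^2(\mathbb R)$, with $\Pi a=0$, satisfy*

$$\dot x=-L(x+b)-u+\dot a,\qquad\dot u=-L(u+c)+\dot d,\qquad d=\nabla\Phi(x).\tag{9}$$

*Put $\mathcal X=\|x\|_L^2+\|\dot x\|^2+\|u\|^2$ and $\mathcal I=\|b\|_L^2+\|\dot b\|^2+\|c\|^2$. Then*

$$\mathcal X\le C_1\mathcal I/\eta+C_a,$$

*where $C_1$ is absolute and $C_a$ depends only on $a$, $\Gamma$ and $\eta$.*

*Proof.* Here $C$ denotes absolute constants, and $C_a$ may change from line to line. In the frequency domain define

$$r=c-(s+L)b,\qquad q=a+L(s+L)^{-2}r,\qquad p=q-x.$$

Then (9) gives

$$(s+L)^2p=sd,\qquad u=(s+L)p-L(s+L)^{-1}c.\tag{10}$$

Expand all signals in an orthonormal eigenbasis of $L$. For a scalar component with eigenvalue $\ell$, write

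$$h=\nu^2+\ell^2,\qquad\iota=(\nu^2+\ell)|b|^2+|c|^2.$$

Thus $\mathcal I=\sum\int\iota\,d\nu$, where the sum runs over components. We have $h|q|=\ell|r|$ if $\ell>0$, and $q=a$ if $\ell=0$.

*Step 1: the multiplier.* Set

$$M_1=\frac1{\nu^2+\mu_0\lambda_2},\qquad M_2=\frac1{\eta^{1/3}(\nu^2+\eta)^{2/3}},\qquad M=M_1+M_2.$$

The function $M_2$ is a positive multiple of $\int_0^\infty t^{-2/3}(\nu^2+\eta+t)^{-1}dt$. Since $x,d\in H^1$, Lemma 1 and Fubini's theorem give $\sum\int\Theta\,d\nu\ge0$, where

$$\Theta=M\nu^2\Big(\operatorname{Re}\bar xd-\frac{|d|^2}\Gamma\Big)+M_1\operatorname{Re}\big[(\nu^2+\mu_0s/2)\,\bar x(d-\mu_0x)\big].$$

Substituting $d=(s+\ell)^2p/s$ and $x=q-p$ gives

$$\Theta\le-\Big[M\Big(2\ell\nu^2+\frac{h^2}\Gamma\Big)+M_1\Big(2\ell\nu^2+\frac{\mu_0}2(\ell^2-\nu^2)\Big)\Big]|p|^2-\mu_0M_1\nu^2|x|^2+Bh|q||p|,\tag{11}$$

with $B=M|\nu|+M_1(|\nu|+\mu_0/2)$. Since $M_1(\nu^2+\mu_0^2)\le1$, we have $B^2\le C(M_1+M_2^2\nu^2)$.

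For $\ell=0$, use $|p|^2\le2|x|^2+2|a|^2$ and complete the square. This gives

$$\Theta\le\Big(\mu_0+\frac{\Gamma B^2}{4M}\Big)|a|^2\le C\Gamma(1+\nu^2/\eta)|a|^2.$$

For $\ell>0$ we have $\ell\ge\mu_0$, so the bracket in (11) is at least $D/2$, where

$$D=\mu_0M_1\ell^2+M(\ell\nu^2+h^2/\Gamma).$$

Hence $\Theta\le-D|p|^2/4+B^2\ell^2|r|^2/D$. Summing over components,

$$\sum_{\ell>0}\int D|p|^2\le C\sum_{\ell>0}\int(M_1+M_2^2\nu^2)\frac{\ell^2|r|^2}D+C_a.\tag{12}$$

*Step 2: pointwise bounds.* We claim that, for $\ell>0$ and $\nu\ne0$,

$$D\ge\max\Big\{\ell,\frac{\ell^2}2\Big\},\qquad(1+M_1+M_2^2\nu^2)\frac{\ell^2|r|^2}D\le\frac{6\iota}\eta,\qquad(\nu^2+\ell)|q|^2\le\frac{4\iota}\eta.\tag{13}$$

In both cases $D\ge M_1\ell(\mu_0\ell+\nu^2)\ge\ell$ and $|r|^2\le2|c|^2+2h|b|^2$.

In case (L), we have $|r|^2\le2\iota$ and, using $\eta M_2\le1$,

$$D\ge\ell\ge\ell^2,\qquad D\ge\eta M_1\ell^2,\qquad D\ge M_2\ell\nu^2\ge\eta M_2^2\nu^2\ell^2.$$

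These prove the first two claims. The third follows from $(\nu^2+\ell)|q|^2\le(1+1/\ell)|r|^2$ and $\ell\ge\mu_0\ge\eta$.

In case (H), we have $|r|^2\le2h\iota/(\nu^2+\ell)$, which proves the third claim. The inequality $X+Y\ge X^{2/3}Y^{1/3}$ proves the first:

$$D\ge M_2(\ell\nu^2+\eta\ell^4)\ge\frac{M_2}2\big(\ell(\nu^2+\eta)+\eta\ell^4\big)\ge\frac{\ell^2}2.$$

Next, $D\ge\eta Mh\ell^2$ gives

$$\frac{\ell^2|r|^2}D\le\frac{2\iota}{\eta M(\nu^2+\ell)}.$$

Since $M(\nu^2+\ell)\ge\max\{1,M_1\}$, this handles the terms $1$ and $M_1$ in the second claim. For the remaining term, use $h\ge\ell^2$ and $M_2\le\eta^{-1/3}|\nu|^{-4/3}$ to get

$$D\ge M_2(\ell\nu^2)^{1/3}(\eta h^2)^{2/3}\ge M_2\eta^{2/3}|\nu|^{2/3}\ell h\ge\eta M_2^2\nu^2\ell h.$$

Together with $\ell^2|r|^2\le2\ell h\iota$, this proves (13).

By (12) and (13),

$$\|p\|_L^2+\|Lp\|^2\le3\sum_{\ell>0}\int D|p|^2\le C\mathcal I/\eta+C_a.\tag{14}$$

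*Step 3: the velocity.* We have $\int\dot d^\top x\,dt=-\int\frac d{dt}\Phi(x)\,dt=0$. By (10), $\int\dot d^\top p\,dt=\|Lp\|^2-\|\dot p\|^2$. Therefore

$$\|\dot p\|^2=\|Lp\|^2-\int\dot d^\top q\,dt\le\|Lp\|^2+\|\dot p\|\|\dot a\|+\sum_{\ell>0}\int\Big(D|p|^2+\frac{\ell^2|r|^2}D\Big).$$

So $\|\dot p\|^2\le C\mathcal I/\eta+C_a$. The last bound in (13) gives the same estimate for $\|q\|_L^2+\|\dot q\|^2$. Finally, $x=q-p$, and (10) gives $\|u\|\le\|\dot p\|+\|Lp\|+\|c\|$. ∎

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, under Assumptions 2–3, the step size $\alpha$ is safe whenever*

$$\epsilon^2\le c_0\min\Big\{1,\ \min_{\lambda_2\le\lambda\le\lambda_n}\Big(\frac{\min\{\alpha\mu,\lambda_2\}}\lambda+\frac\lambda{\alpha\gamma}\Big)\Big\}.\tag{15}$$

*In particular, if $\epsilon^2\le c_0$, every $\alpha\le c_0\lambda_2/(\gamma\epsilon^2)$ is safe.*

*Proof.* Put $\mu_0=\min\{\alpha\mu,\lambda_2\}$ and $\Gamma=\alpha\gamma$. The inner minimum is attained at the point of $[\lambda_2,\lambda_n]$ nearest to $\sqrt{\mu_0\Gamma}$. Rescaling time divides $L$ and $\alpha$ by a common factor, so we may take this point to be $1$.

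Let $\eta=\min\{1,\max\{\mu_0,1/\Gamma\}\}$, so that $\epsilon^2\le2c_0\eta$. If $\mu_0\Gamma<1$, then $\lambda_2=1$ and all nonzero eigenvalues satisfy (H). If $\mu_0\Gamma>1$, then $\lambda_n=1$ and all satisfy (L). If $\mu_0\Gamma=1$, each satisfies one of the two.

Fix a solution of (7). We extend its restriction to $[0,T]$ to a solution of (9) on the whole line.

*The past.* Extend $x$ smoothly to $t\le0$, with bounded support and matching $x(0)$ and $\dot x(0)$. We can arrange that

$$x_{\rm av}(0)+\int_{-\infty}^0d_{\rm av}\,dt=0.$$

To do so, add a translate of $\psi(t/\tau)\,\mathbf 1\otimes z$, supported further in the past, where $\psi\ge0$ is a nonzero smooth bump. It changes $\int\sum_id_i\,dt$ by $\tau G(z)$, where $G$ is $C^1$, $G(0)=0$, and $G'(0)$ is a positive multiple of $\sum_i\nabla^2f_i(x^\star)$. By the inverse function theorem, $\tau G(z)$ can be any vector.

Put $a(t)=x_{\rm av}(t)+\int_{-\infty}^td_{\rm av}$. Then $a\in H^2$ has compact support and vanishes for $t\ge0$. Extend $b$ smoothly to $t\le0$ with bounded support, and define $u$ there by the first equation of (9). This $u$ is continuous at $0$ and satisfies $u_{\rm av}=d_{\rm av}$. Hence the second equation of (9) can be solved on $t<0$ for a bounded $c$ with bounded support. None of these choices depends on $T$.

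*The future.* For $t>T$ set $b(t)=b(2T-t)$ and $c(t)=0$, and continue $(x,u)$ by (9). Both errors eventually vanish, so Lemma 3 gives $x,u\in H^1(\mathbb R)$.

By (8), the extended signals satisfy $\mathcal I\le2\epsilon^2\mathcal X+C'$. Lemma 4 then gives $\mathcal X\le4C_1c_0\mathcal X+C''$, where $C'$ and $C''$ do not depend on $T$. Take $c_0=1/(8C_1)$ and let $T\to\infty$. The original solution then has $\Pi x,\dot x,u\in L^2(0,\infty)$, and (7) gives $\dot u\in L^2$.

It follows that $\Pi x\to0$ and $u\to0$, so $d_{\rm av}\to0$. Hence the gradient of $\sum_if_i$ at the agents' mean state tends to zero. By strict convexity, that mean state tends to $x^\star$. ∎

## 6 Periodic Orbits via Harmonic Balance

The construction uses stiff costs that tie the agents' disagreement to their mean state. The mean then behaves as a slow, lightly damped oscillator. Its motion modulates the slope of the link, which shifts the phase of the transmitted disagreement and can cancel the damping.

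**Theorem 2.** *Fix a network satisfying Assumption 2, a nonzero eigenvalue $\lambda$ of $L$, $\gamma>0$ and $\zeta\in(0,1)$. Fix a piecewise $C^1$ profile $\beta$ and an amplitude $\rho$ with $J=J(\rho)\ne0$. There is $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$, $\alpha>0$ and $\mu\ge0$ satisfy*

$$\frac{\alpha\mu}\lambda+\frac\lambda{\alpha\gamma}\le(1-\zeta)\frac{J^2\epsilon^2}8,\tag{16}$$

*then there are quadratic costs on $\mathbb R^4$, satisfying Assumption 1, for which (6) has a nonconstant periodic solution with $y_i(0)=\nabla f_i(x_i(0))$.*

*Proof.* Rescale time so that $\lambda=1$. Rescale the states, replacing $\beta(z)$ by $\beta(\rho z)/\rho$, so that $\rho=1$. All constants and all $O(\cdot)$ and $o(\cdot)$ terms below depend only on the fixed data, and $\epsilon$ is taken small enough. By (16), $\alpha\to\infty$ as $\epsilon\to0$.

*Step 1: the costs.* Choose a real vector $v$ with $Lv=v$ and $\sum_iv_i^2=n$. Put $V=\operatorname{diag}(v)$ and $\langle v,z\rangle=\frac1n\sum_iv_iz_i$. Choose $R\in\mathbb C$ with $|R|=1$ and $J\bar R^2=-\mathrm i|J|$. Define

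$$\omega=\frac{|J|\epsilon}4,\qquad\delta=\alpha\mu+\zeta\omega^2,\qquad J_0=\beta'(0)+\frac1{2\pi}\int_0^{2\pi}\beta'(\cos\phi)\,d\phi.$$

The derivative $\beta'(0)$ exists because $\beta$ is odd and piecewise $C^1$. A complex parameter $\xi$, with $|\xi|\le\zeta/2$, determines positive numbers $\theta$ and $\Gamma$ through

$$\frac{\omega^2}{\theta^2}=1+\epsilon J_0-\omega\operatorname{Re}\xi,\qquad\delta+\frac1\Gamma=(2+\operatorname{Im}\xi)\,\omega^2.\tag{17}$$

The right side of (16) is $2(1-\zeta)\omega^2$. Hence

$$\frac1{\alpha\gamma}+\frac{\zeta\omega^2}2\le\frac1\Gamma\le3\omega^2,\qquad\delta\le2\omega^2,\qquad\theta=\omega(1+O(\epsilon)).\tag{18}$$

Identify $\mathbb R^4$ with $\mathbb C^2$, with $\beta$ acting separately on real and imaginary parts. Write $x_i=(S_i+E_i,\ S_i-E_i)$. For any other $\mathbb C^2$-valued quantity, superscripts $S$ and $E$ likewise denote the half-sum and half-difference of its components. Define

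$$\alpha f_i(x_i)=\frac\delta2|x_i|^2+\Gamma\,|E_i-\theta Rv_iS_i|^2.\tag{19}$$

The Hessian of (19) has eigenvalues $\delta>\alpha\mu$ and $\delta+\Gamma(1+\theta^2v_i^2)$. The reciprocal of the latter is $1/\Gamma-O(\epsilon^4)$, which is at least $1/(\alpha\gamma)$ by (18). So Assumption 1 holds, with $x^\star=0$. The scaled gradient is

$$d^S=\delta S-\theta\bar RVP,\qquad d^E=\delta E+P,\qquad\text{where }P=\Gamma(E-\theta RVS).$$

*Step 2: the Fourier equations.* Let $\mathcal H$ be the space of $L^2$ functions of $\phi=\omega t$ on the circle that satisfy $z(\phi+\pi/2)=\mathrm iz(\phi)$. Such functions contain only harmonics $e^{\mathrm ik\phi}$ with $k\equiv1\pmod4$. Since $\beta$ is odd, it maps $\mathcal H$ into itself.

Regard the link errors $b,c\in\mathcal H$ as given. At harmonic $k$, with $\nu=k\omega$, the differential equations in (7) are equivalent to

$$(s+L)^2x+sd=L\big(c-(s+L)b\big),\qquad u=-(s+L)x-Lb.\tag{20}$$

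Put

$$A=\frac{(s+L)^2}s+\delta,\qquad Y=(A^{-1}+\Gamma^{-1})^{-1},\qquad q=(sA)^{-1}L\big(c-(s+L)b\big).$$

The first equation of (20) becomes

$$P=Y(q^E-\theta RVS),\qquad E=q^E-A^{-1}P,\qquad S=q^S+\theta\bar RA^{-1}VP.\tag{21}$$

Write $S=\sigma\mathbf 1+S_\perp$ with $S_\perp=\Pi S$, and let $A_\ell=(s+\ell)^2/s+\delta$. The last equation of (21) splits into

$$S_\perp=q^S+\theta\bar RA^{-1}\Pi VY\big(q^E-\theta RV(\sigma\mathbf 1+S_\perp)\big),\tag{22}$$

$$\Delta\sigma=\frac{\bar R}\theta\langle v,q^E\rangle-\langle v,VS_\perp\rangle,\qquad\text{where }\Delta=1+\frac{A_0}{\theta^2}\Big(\frac1{A_1}+\frac1\Gamma\Big).\tag{23}$$

Let $e_k=|b_k|+|c_k|$ and $\Lambda=(1+\nu^2)/|\nu|$. Each $A_\ell$ has positive real part, and its modulus lies between $(\nu^2+\ell^2)/|\nu|$ and that number plus $\delta$. Consequently

$$|A^{-1}Y|\le1,\qquad|Y|\le C\Lambda,\qquad|A^{-1}\Pi|\le\frac C\Lambda,\qquad|q|\le\frac{Ce_k}{\sqrt{1+\nu^2}}.$$

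The coefficient of $S_\perp$ on the right of (22) therefore has norm $O(\epsilon^2)$. For each $\sigma$, (22) has a unique solution, and

$$|S_\perp|\le C(|q|+\epsilon^2|\sigma|),\qquad|E|\le C(|q|+\epsilon|\sigma|).\tag{24}$$

*Step 3: the higher harmonics.* If $k\ne1$, then $|\nu|\ge3\omega$, so $|\nu|/(\theta^2\Lambda)\ge8$. Also,

$$|\Delta-1|\ge\frac{|A_0|}{\theta^2|A_1|}\ge\frac{|\nu|}{(1+\delta)\theta^2\Lambda},\qquad\text{so}\qquad|\Delta|\ge\frac{|\nu|}{2\theta^2\Lambda}\ge4.$$

By (24), equations (22)–(23) have a unique solution, and it satisfies $|\sigma|\le C|q|/(\epsilon|\Delta|)$. This gives $\epsilon|\sigma|\le C|q|$ and $|\nu\sigma|\le C\epsilon\Lambda|q|\le Ce_k$. With $u$ defined by (20), we obtain

$$\epsilon|\sigma|+|S_\perp|+|E|+|u|\le Ce_k\qquad(k\ne1).\tag{25}$$

*Step 4: the first harmonic.* For $k=1$, set $\sigma=1$ and solve (22) only. Define $E$ by (21) and $u$ by (20). Since $A^{-1}Yv=(1+A_1/\Gamma)^{-1}v=(1+O(\epsilon))v$,

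$$(S_\perp,\ E,\ u^S,\ u^E)=(0,\ \omega Rv,\ -\mathrm i\omega\mathbf 1,\ -\omega Rv)+O(e_1+\epsilon^2).\tag{26}$$

Let $\mathcal R$ be the left side of (23) minus its right side, at $k=1$. We have $1/A_1=\mathrm i\omega+2\omega^2+O(\epsilon^3)$. So (17) gives

$$\Delta=1-\frac{\omega^2}{\theta^2}+\frac{\mathrm i\omega}{\theta^2}\Big(2\omega^2+\delta+\frac1\Gamma\Big)+O(\epsilon^2)=-\epsilon J_0+4\mathrm i\omega+\omega\xi+O(\epsilon^2).\tag{27}$$

*Step 5: the fixed point.* Let $E^0=\omega Rve^{\mathrm i\phi}$, and let $u^0$ have half-sum $-\mathrm i\omega\mathbf 1e^{\mathrm i\phi}$ and half-difference $-E^0$. Let $\mathcal B$ be the closed convex set of triples $(x,u,\xi)$ with $x,u\in\mathcal H$, $|\xi|\le\zeta/2$ and

$$\epsilon\|\sigma-e^{\mathrm i\phi}\|+\|S_\perp\|+\|E-E^0\|+\|u-u^0\|\le\epsilon^{3/2}.\tag{28}$$

Define a map on $\mathcal B$ as follows. Compute $b=\epsilon\Pi\beta(x)$ and $c=\epsilon\alpha\Pi\beta(u/\alpha)$. Obtain a new pair $(x,u)$ from Steps 3–4, and replace $\xi$ by $\xi-\mathcal R/\omega$. We show that this map sends $\mathcal B$ into itself.

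On $\mathcal B$ we have $\|\Pi x\|+\|u\|=O(\epsilon)$, so (8) gives $\sum_ke_k^2=O(\epsilon^4)$. By (25) and (26), the left side of (28) is $O(\epsilon^2)$ for the new pair.

To estimate $\mathcal R$, note that $S\pm E\to\mathbf 1e^{\mathrm i\phi}$ in $L^2$ as $\epsilon\to0$, uniformly on $\mathcal B$. The divided differences of $\beta$ between $S_i+E_i$ and $S_i-E_i$ are bounded by $1$. They converge in measure to $\beta'(\cos\phi)$ for real parts and to $\beta'(\sin\phi)$ for imaginary parts. (Where the two arguments coincide, assign the limiting value.) Thus, in $L^2$ and uniformly on $\mathcal B$,

$$\frac{\beta(S+E)-\beta(S-E)}2=\frac{\beta'(\cos\phi)+\beta'(\sin\phi)}2E^0+\frac{\beta'(\cos\phi)-\beta'(\sin\phi)}2\overline{E^0}+o(\epsilon).$$

The first Fourier coefficient of the right side is $\omega\big[(J_0-\beta'(0))R+J\bar R\big]v+o(\epsilon)$. In the same way, $u/\alpha\to0$ gives $\alpha\beta(u/\alpha)=\beta'(0)u^0+o(\epsilon)$. Since $sA_1=1+O(\epsilon)$ at $k=1$, it follows that

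$$\frac{\bar R}\theta\langle v,q^E\rangle=-\epsilon(J_0+J\bar R^2)+o(\epsilon)=-\epsilon J_0+4\mathrm i\omega+o(\epsilon).$$

Together with (26) and (27), this gives $\mathcal R=\omega\xi+o(\epsilon)$. The new value of $\xi$ is therefore $o(1)$, and $\mathcal B$ is invariant.

Now fix $\epsilon$. For $k\ne1$, Step 3 gives $|x_k|\le C_\epsilon e_k/|k|$. The same bound holds for $u_k$, because (20) implies $(s+L)u=sd-Lc$. The new pairs $(x,u)$ are thus bounded in $H^1$, so the image of $\mathcal B$ is relatively compact. The new $\xi$ and each new Fourier coefficient depend continuously on $(x,u,\xi)$, so this uniform bound also shows that the map is continuous.

Schauder's theorem gives a fixed point. There $\mathcal R=0$, so (20) holds at every harmonic, and $(x,u/\alpha)$ is a periodic solution of (6). It is nonconstant because the first harmonic of $\sigma$ equals $1$.

Finally, $\sum_i(y_i-\nabla f_i(x_i))$ is constant and has zero time average, so it vanishes. Add to $f_i$ the linear function with gradient $y_i(0)-\nabla f_i(x_i(0))$. This changes neither (6) nor $\sum_if_i$, and it gives the stated initialization. ∎

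**Corollary 1.** *Fix a network satisfying Assumption 2, $\gamma>0$, and a nonlinear piecewise $C^1$ profile $\beta$. Choose $J\ne0$ by Lemma 2 and put $C_\beta=17/J^2$. The following hold for all sufficiently small $\epsilon$, uniformly in $\mu$.*

1. *Every $\alpha\le c_0\lambda_2/(\gamma\epsilon^2)$ is safe. If $\mu=0$, no $\alpha\ge C_\beta\lambda_2/(\gamma\epsilon^2)$ is safe.*
2. *If $\mu>0$, every $\alpha\ge\epsilon^2\lambda_n/(c_0\mu)$ is safe.*
3. *If $\mu>0$ and $\epsilon^4\gamma/\mu\le4c_0^2$, every $\alpha>0$ is safe.*
4. *If $\mu>0$ and $\epsilon^4\gamma/\mu\ge C_\beta^2$, neither $\alpha=C_\beta\lambda_2/(\gamma\epsilon^2)$ nor $\alpha=\epsilon^2\lambda_n/(C_\beta\mu)$ is safe.*

*Proof.* Take $\epsilon^2\le c_0\lambda_2/\lambda_n$. Then (15) holds as soon as (2) is at least $\epsilon^2/c_0$ throughout $[\lambda_2,\lambda_n]$. The second term of (2) ensures this in part 1, and the first term does so in part 2. In part 3, use that (2) is at least $2\sqrt{\mu/\gamma}$.

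For each negative claim, both terms of (2) are at most $\epsilon^2/C_\beta$, at $\lambda=\lambda_2$ or at $\lambda=\lambda_n$. Theorem 2 applies with $\zeta=1/17$. ∎

**Example (two-slope clipping).** Let $g$ have slope $1+\epsilon$ on $[-1,1]$ and slope $1-\epsilon$ outside. Then $\beta'(\sqrt2\cos\phi)=-\operatorname{sgn}\cos2\phi$, so $|J(\sqrt2)|=2/\pi$. Fix the network and $\gamma$, and let $\epsilon\to0$.

For $\mu=0$, Theorem 2 excludes every step size above $(2\pi^2+o(1))\lambda_2/(\gamma\epsilon^2)$. For $\mu>0$, it excludes $\alpha=\lambda_2/\sqrt{\mu\gamma}$ once $\epsilon\ge(2\pi+o(1))(\mu/\gamma)^{1/4}$. This is the step size that balanced the two ideal-link decay rates in Section 1.

## 7 Discussions and Future Directions

### 7.1 Concluding Remarks

On a fixed undirected network with a nearly linear link, the step-size limit (1) can be raised by a factor of order $\epsilon^{-2}$. When the condition number may exceed order $\epsilon^{-4}$, this improvement is optimal for every nonlinear piecewise $C^1$ profile. The order $\epsilon^2\lambda_n/\mu$ above which all steps are safe again is then optimal too. The eigen-ratio $\lambda_n/\lambda_2$ does not enter the first threshold.

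The constant $c_0$ has not been optimized, so the improvement over (1) concerns small $\epsilon$. The smallness required of $\epsilon$ in Theorem 2 and Corollary 1 may depend on the network, the profile and $\gamma$. The periodic orbits are not claimed to be attracting. The theorems do not cover quantizers, hard clipping, switching networks or time discretization.

### 7.2 Future Research

Theorem 1 minimizes (2) over an interval, while Theorem 2 uses only Laplacian eigenvalues. Some intermediate step sizes are therefore undecided when the spectrum has wide gaps. Also open are the exact asymptotic constant, the smallest dimension in which such oscillations occur, and the sharp step-size limit when $\mathcal K/\kappa$ is large.

## References

1. M. Doostmohammadian, A. Aghasi, H. Zarrabi. D-SVM over networked systems with non-ideal linking conditions. arXiv:2304.06667, 2023.
2. G. Carnevale, I. Notarnicola, L. Marconi, G. Notarstefano. Triggered gradient tracking for asynchronous distributed optimization. arXiv:2203.02210, 2022.
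3. M. Doostmohammadian, M. I. Qureshi, M. H. Khalesi, H. R. Rabiee, U. A. Khan. Log-scale quantization in distributed first-order methods: gradient-based learning from distributed data. arXiv:2406.00621, 2024.
4. M. Doostmohammadian, Z. R. Gabidullina, H. R. Rabiee. Nonlinear perturbation-based non-convex optimization over time-varying networks. arXiv:2408.02269, 2024.
5. M. Doostmohammadian, H. R. Rabiee. Momentum-based accelerated algorithm for distributed optimization under sector-bound nonlinearity. arXiv:2506.22855, 2025.
6. Q. Tian, L. Chai, J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601, 2026.
7. R. P. O'Shea. An improved frequency time domain stability criterion for autonomous continuous systems. *IEEE Transactions on Automatic Control* 12, 1967.
8. G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control* 6, 1968.
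9. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization* 26, 2016.
10. O. Gannot. A frequency-domain analysis of inexact gradient methods. arXiv:1912.13494.
11. A. R. Bergen, R. L. Franks. Justification of the describing function method. *SIAM Journal on Control* 9, 1971.
12. A. I. Mees, A. R. Bergen. Describing functions revisited. *IEEE Transactions on Automatic Control* 20, 1975.
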